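# THE NUMBER OF LAGRANGE MULTIPLIERS IN CODERIVATIVE FORMULAE FOR EFFICIENT POINT MULTIFUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many nonnegative multipliers a linear formula for the Fréchet coderivative of an efficient point multifunction must contain. The problems are finite-dimensional, with $m$ affine inequality constraints, a polyhedral ordering cone and any number of parameters. For $q$ Pareto objectives, each a minimum of $\ell\ge2$ affine functions, the intersection formula of Chuong and Yao uses at most $m\ell^q$ multipliers. We show that $m$ suffice when the constraint gradients are linearly independent. Under the Mangasarian–Fromovitz condition, $(1-o(1))m\ell^q$ can be necessary as $m\to\infty$ with $q\log_2\ell\le m^{1/20}$. We then treat affine objectives, a fixed number $d$ of decision variables, and weights outside the dual cone. There the worst-case number has order $m^{d+1}$ under the Mangasarian–Fromovitz condition, has order $m^d$ under the Slater condition with at least two objectives, and is at most $m$ under linear independence.

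*Mathematics Subject Classification:* 49J52, 52B05, 90C29, 90C31.
*Key words and phrases:* Efficient point multifunction, Fréchet coderivative, Lagrange multiplier, Constraint qualification, Extension complexity.

## 1. Introduction

Let $P,X,Y$ be Euclidean spaces, and let $Y$ be ordered by a pointed polyhedral convex cone $K\ne\{0\}$. For $f:P\times X\to Y$, consider the *parametric vector optimization problem*
$$\min{}_K\{f(p,x)\mid x\in C(p)\},\qquad C(p):=\{x\mid g_i(p,x)\le0,\ i=1,\dots,m\}.\tag{1.1}$$
Writing $\operatorname{Min}A:=\{y\in A\mid A\cap(y-K)=\{y\}\}$, we set
$$F(p):=f(p,C(p)),\qquad \mathcal F(p):=\operatorname{Min}F(p).\tag{1.2}$$
The mapping $\mathcal F$ is the *efficient point multifunction* of (1.1).

Chuong and Yao [3, Theorems 4.2 and 4.3] estimated its Fréchet coderivative at $\bar y=f(\bar p,\bar x)\in\mathcal F(\bar p)$ by
$$\widehat D^*\mathcal F(\bar p,\bar y)(y^*)\subset\bigcap_{(p^*,x^*)\in\widehat\partial^+\langle y^*,f\rangle(\bar p,\bar x)}\ \bigcup_{\lambda\in\Lambda(x^*)}\Big[p^*+\sum_{i=1}^m\lambda_i\nabla_pg_i(\bar p,\bar x)\Big].\tag{1.3}$$
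Here $\Lambda(x^*)$ consists of the $\lambda\ge0$ supported on the active constraints with $x^*+\sum_i\lambda_i\nabla_xg_i(\bar p,\bar x)=0$. Their hypotheses include the domination property, uniform positivity of the weight $y^*$, and either linear independence of the constraint gradients or the Mangasarian–Fromovitz condition.

The scalar prototype of (1.3) is due to Mordukhovich, Nam and Yen [13], and limiting coderivatives were treated in [9]. Later formulae cover set-valued problems [18], convex problems [1] and unrestricted weights [17]. These works ask when a formula is valid. We know of no lower bound for its length, although Tian and So [16] proved computational hardness of stationarity tests for piecewise affine functions.

In this paper we determine, for affine constraints, how far (1.3) can be shortened and what it costs to extend it to other weights. We allow any linear system as a formula and count only its nonnegative multipliers.

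Suppose first that $K=\mathbb R^q_+$ and each objective is a minimum of $\ell\ge2$ affine functions. Then (1.3) amounts to at most $\ell^q$ multiplier systems, so it uses at most $m\ell^q$ multipliers. Under linear independence these collapse to $m$. Under the Mangasarian–Fromovitz condition, we construct problems in which (1.3) is an equality and every formula needs $(1-O(m^{-1/20}))m\ell^q$ multipliers, provided $q\log_2\ell\le m^{1/20}$. In this range (1.3) is asymptotically optimal, including its leading constant.

Suppose next that $f$ is affine and $d=\dim X$ is fixed. For weights in the dual cone $K^*$, $m$ multipliers suffice. For each weight outside $K^*$, the worst case as $m\to\infty$ is as follows.

| Qualification condition | Number of multipliers |
|---|---|
| Linear independence | at most $m$ |
| Slater, with $\dim Y\ge2$ | $\Theta(m^d)$ |
| Mangasarian–Fromovitz | $\Theta(m^{d+1})$ |

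The examples use up to $m$ parameters, and the lower bounds need no complexity-theoretic hypothesis.

Our measure of size is the extension complexity of Yannakakis [19]. We use his covering method and the polynomial $(1-|A\cap B|)^2$ from Fiorini et al. [6]. The covering bounds of Kaibel and Weltge [10] and of Kwan, Sauermann and Zhao [12] fall short of the number of vertices by an unbounded factor, so we prove a lossless one. Concatenating multiplier systems is dual to Balas' formulation for unions of polyhedra [2]. Conforti, Di Summa and Faenza [4] studied the optimality of that formulation with respect to the number of additional variables.

Section 2 fixes the notation and the notion of a multiplier formula. Section 3 proves a general lower bound. Section 4 applies it to (1.1) and supplies the matching upper bounds.

## 2. Definitions and Auxiliary Facts

We follow [3, 15]. The *Fréchet normal cone* $\widehat N(\bar z;\Omega)$ consists of the $z^*$ with $\langle z^*,z-\bar z\rangle\le o(\|z-\bar z\|)$ for $z\in\Omega$. The *Fréchet coderivative* is
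$$\widehat D^*\mathcal F(\bar p,\bar y)(y^*):=\{p^*\mid(p^*,-y^*)\in\widehat N((\bar p,\bar y);\operatorname{gph}\mathcal F)\}.$$
The Fréchet normal cone to a cone at the origin is its polar. For a finite union of convex polyhedra, it is the intersection of the normal cones to the members containing the point. The *upper subdifferential* $\widehat\partial^+$ of a minimum of finitely many affine functions is the convex hull of the active gradients.

Put $K^*:=\{y^*\mid\langle y^*,y\rangle\ge0\ \forall y\in K\}$. The set of *uniformly positive* weights is $K^*_{up}=\operatorname{int}K^*\ne\emptyset$. We say that the *domination property* holds if $F(p)\subset\mathcal F(p)+K$ for all $p$.

Except in Example 4.6, all $g_i$ are affine. Let $I(p,x)$ be the set of active indices, and put
$$G_I:=\{(p,x)\in\operatorname{gph}C\mid g_i(p,x)=0\ \ \forall i\in I\}.$$
We use three qualification conditions at $(\bar p,\bar x)\in\operatorname{gph}C$, with gradients taken in $(p,x)$.

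- **(LI)** The gradients $\nabla g_1,\dots,\nabla g_m$ are linearly independent.
- **(MF)** Some $h\in P\times X$ satisfies $\langle\nabla g_i,h\rangle<0$ for all $i\in I(\bar p,\bar x)$.
- **(S)** Some $x\in X$ satisfies $g_i(\bar p,x)<0$ for all $i$.

The first two are (4.9) and (4.16) of [3]. Each of (LI) and (S) implies (MF).

**Definition 2.1.** A *multiplier formula of size $R$* for $W\subset P^*$ is a representation
$$W=\{p^*\mid A_1p^*+A_2\lambda+A_3\zeta=a_0\ \text{ for some }\lambda\in\mathbb R^R_+,\ \zeta\in\mathbb R^{R'}\}\tag{2.1}$$
with real matrices $A_1,A_2,A_3$ and a real vector $a_0$. The least size is denoted by $\operatorname{xc}(W)$.

Equations and free variables are not counted. The coefficients may depend arbitrarily on the problem, the reference point and the weight. Sets with at most one point have size $0$.

For $b\in P^*\times X^*$ and $I\subset J\subset\{1,\dots,m\}$, define the *multiplier set*
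$$M(b,I,J):=\Big\{p^*\ \Big|\ (p^*,0)=b+\sum_{i\in J}\lambda_i\nabla g_i\ \text{ for some }\lambda\in\mathbb R^J\text{ with }\lambda_i\ge0\ (i\in J\setminus I)\Big\}.$$
If $J=I(\bar p,\bar x)$, the Farkas lemma gives
$$p^*\in M(b,I,J)\iff\langle p^*,p-\bar p\rangle\le\langle b,(p,x)-(\bar p,\bar x)\rangle\quad\forall(p,x)\in G_I.\tag{2.2}$$
The right-hand side of (1.3) is the intersection of the sets $M(b,\emptyset,I(\bar p,\bar x))$ over all upper subgradients $b$. When these form a polytope, its vertices suffice, by (2.2).

**Lemma 2.2.** *An intersection of $T$ multiplier sets has a formula of size at most $mT$. Under* (LI), *every intersection of multiplier sets has a formula of size at most $m$.*

*Proof.* For the first assertion, concatenate the systems. Under (LI), choose linear forms $\chi_i$ with $\chi_i(\nabla g_j)=\delta_{ij}$. Then $M(b,I,J)$ is defined by affine equations and the inequalities $\chi_i(p^*,0)\ge\chi_i(b)$, $i\in J\setminus I$. In a nonempty intersection, all inequalities with the same index $i$ can be replaced by one, using the supremum of their right-hand sides. ∎

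We also need three classical facts.

**(P1)** (Hoffman [8].) For each matrix $A$ there is $\beta$ such that $\operatorname{dist}(x,\{x'\mid Ax'\le a\})\le\beta\|(Ax-a)_+\|$ for all $x$ and all $a$ for which the system is solvable.

**(P2)** (Robinson [14].) If the graph of $\Phi$ is a finite union of convex polyhedra, then for each $\bar z$ there is $\beta$ such that $\Phi(z)\subset\Phi(\bar z)+\beta\|z-\bar z\|\mathbb B$ for $z$ near $\bar z$. Here $\mathbb B$ is the closed unit ball.

**(P3)** A point $y$ of a convex polyhedron $A\subset Y$ belongs to $\operatorname{Min}A$ if and only if it minimizes some $\eta\in K^*_{up}$ over $A$. For necessity, strictly separate the polyhedral cone $\mathbb R_+(A-y)$ from a compact base of $-K$.

## 3. A General Lower Bound for Multiplier Formulae

In this section we construct a cone $Z$ such that the linear minorants of any nonnegative piecewise linear function with zero set $Z$ require a long formula. We begin with a covering estimate.

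Fix integers $n\ge0$, $\ell_0\ge1$, $\ell\ge1$ and $r\ge\max\{1,n\}$ with
$$r\ge\lceil\log_2\ell_0\rceil+n\lceil\log_2\ell\rceil.\tag{3.1}$$
Let $k$ be the power of $2$ with $8r^2\le k<16r^2$, and let $\mathbb F$ be the field with $k$ elements. Let $V$ be the additive group of the $2^r$ polynomials over $\mathbb F$ of degree less than $r$ with coefficients in $\{0,1\}$. As in [11], we use their graphs $\Gamma_v:=\{(\xi,v(\xi))\mid\xi\in\mathbb F\}$, which satisfy
$$|\Gamma_v|=k,\qquad|\Gamma_u\cap\Gamma_v|<r\quad(u\ne v).\tag{3.2}$$

A *test* is a pair $t=(a,B)$ with $a\in\mathbb F^2$ and $B\subset\mathbb F^2$. Its value at $v\in V$ is
$$L_t(v):=\mathbf 1[a\in\Gamma_v]\,\big(1-|B\cap\Gamma_v|\big)^2\ge0.\tag{3.3}$$
Put $\delta:=2/k$. For $u\in V$, define a probability $\Pr_u$ on tests as follows. The point $a$ is uniform on $\Gamma_u$. Independently, $B$ contains no point of $\Gamma_u$ and contains each other point independently with probability $\delta/(1+\delta)$. Thus $L_t(u)=1$ with $\Pr_u$-probability one.

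**Proposition 3.1.** *For every $U\subset V$,*
$$\sum_{u\in U}\Pr\nolimits_u\big[L_t(v)>0\ \text{ for all }v\in U\big]\le1.\tag{3.4}$$

*Proof.* We may assume $|U|\ge2$. Borrowing a notion from coding theory [5], call $B\subset\mathbb F^2$ *stopping* if $|B\cap\Gamma_v|\ne1$ for all $v\in U$. The empty set is stopping, and so is any union of stopping sets. Hence every $B'\subset\mathbb F^2$ has a largest stopping subset $\operatorname{st}(B')$. Let $\pi$ be the probability on subsets of $\mathbb F^2$ given by $\pi(B):=\delta^{|B|}(1+\delta)^{-k^2}$.

Fix a stopping set $B$ and put $U_B:=\{u\in U\mid B\cap\Gamma_u=\emptyset\}$. We claim that
$$\pi\{B'\mid\operatorname{st}(B')=B\}\ge|U_B|\,\pi(B).\tag{3.5}$$
Let $j:=\min\{|U_B|,r\}$, so that $2^j\ge|U_B|$. Choose distinct $v_1,\dots,v_j\in U_B$, and let $\Gamma'_i$ consist of the points of $\Gamma_{v_i}$ lying on none of the other chosen graphs. By (3.2), $|\Gamma'_i|\ge k-r^2\ge k/2$.

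Let $D\subset\bigcup_i\Gamma'_i$ contain at most one point of each $\Gamma'_i$. Then $D\cap B=\emptyset$. A point of $D\cap\Gamma'_i$ is the only point of $B\cup D$ on $\Gamma_{v_i}$, so it belongs to no stopping subset of $B\cup D$. Hence $\operatorname{st}(B\cup D)=B$. The sets $B\cup D$ have total probability
$$\pi(B)\prod_{i=1}^j(1+\delta|\Gamma'_i|)\ge2^j\pi(B),$$
which proves (3.5).

Summing (3.5) over all stopping sets gives
$$\sum_{u\in U}\pi\{B\mid B\text{ is stopping and }B\cap\Gamma_u=\emptyset\}\le1.$$
The event $B\cap\Gamma_u=\emptyset$ has $\pi$-probability $(1+\delta)^{-k}\ge\exp(-2)>1/8$. Conditioning on it gives the law of $B$ under $\Pr_u$. Therefore
$$\sum_{u\in U}\Pr\nolimits_u[B\text{ is stopping}]\le8.\tag{3.6}$$
For each $u\in U$, fix $u'\in U\setminus\{u\}$. The event in (3.4) requires both that $B$ be stopping and that $a\in\Gamma_{u'}$. These requirements are independent under $\Pr_u$, and the second has probability at most $r/k\le1/8$. Thus (3.6) implies (3.4). ∎

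We now express the tests through linear inequalities. For $\xi\in\mathbb F^3$, write $v(\xi):=(v(\xi_1),v(\xi_2),v(\xi_3))$. Define $\phi(v)\in\mathbb R^{\mathbb F^3\times\mathbb F^3}$ by
$$\phi(v)_{\xi,\gamma}:=\mathbf 1[v(\xi)=\gamma].$$
This vector has exactly $k^3$ entries equal to one, and
$$\phi(u+v)_{\xi,\gamma+v(\xi)}=\phi(u)_{\xi,\gamma}.\tag{3.7}$$
Expanding (3.3) gives a linear combination of indicators that three given points, possibly repeated, lie on $\Gamma_v$. Each such indicator is a coordinate of $\phi(v)$. Hence there are vectors $\psi_t$ with
$$L_t(v)=\langle\psi_t,\phi(v)\rangle\quad\forall v\in V.\tag{3.8}$$

By (3.1), disjoint blocks of monomials provide sets $V_0,\dots,V_n\subset V$ with $|V_0|=\ell_0$ and $|V_j|=\ell$ for $j\ge1$, such that $V':=V_0+\dots+V_n$ has $\ell_0\ell^n$ elements. Let $P$ be the space of vectors
$$p=(\theta,z^1,\dots,z^n,s^1,\dots,s^n),\qquad\theta\in\mathbb R^{V_0},\quad z^j,s^j\in\mathbb R^{\mathbb F^3\times\mathbb F^3},$$
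and put $z^0:=\sum_{v\in V_0}\theta_v\phi(v)$. Let $\Omega_0\subset P$ be the cone defined by
$$\theta\ge0,\qquad\big|z^j_{\xi,\gamma+\gamma'}-z^{j-1}_{\xi,\gamma}\big|\le s^j_{\xi,\gamma'}\quad(1\le j\le n;\ \xi,\gamma,\gamma'\in\mathbb F^3).\tag{3.9}$$
Write this system as $h_i(p)\le0$, $i=1,\dots,m'$, with linear forms $h_i$. Then
$$\dim P\le m'=\ell_0+2nk^9,\qquad 2nk^9\le2^{37}r^{19}.\tag{3.10}$$
All these inequalities hold strictly if $\theta$ is positive and the entries of the $s^j$ are large enough.

Finally, define
$$\nu(p):=\max\{0,h_1(p),\dots,h_{m'}(p)\},\qquad\omega_j(p):=\min_{v\in V_j}\langle\phi(v),s^j\rangle,$$
$$Z:=\{p\in\Omega_0\mid\omega_j(p)=0,\ j=1,\dots,n\}.$$
By the form of (3.9), every entry of $s^j$ is at least $-\nu(p)$. Hence
$$\omega_j\ge-k^3\nu\ \text{ on }P,\qquad\omega_j\ge0\ \text{ on }\Omega_0.\tag{3.11}$$
Call a function *piecewise linear* if its domain is a finite union of polyhedral convex cones on each of which it is linear.

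**Theorem 3.2.** *Let $\Omega$ be $P$ or $\Omega_0$. Let $w:\Omega\to[0,\infty)$ be piecewise linear with zero set $Z$, and put*
$$W(w):=\{p^*\mid\langle p^*,p\rangle\le w(p)\ \ \forall p\in\Omega\}.$$
*Then $\operatorname{xc}(W(w))\ge\ell_0\ell^n$. The same bound holds for every polyhedron $Q$ with $\varepsilon W(w)\subset Q\subset\varepsilon^{-1}W(w)$ for some $\varepsilon\in(0,1]$.*

*Proof.* For each test define the linear form $\Psi_t(p):=\langle\psi_t,z^n\rangle$.

*Step 1: $\Psi_t\ge0$ on $Z$.* Let $p\in Z$. Since $s^j\ge0$ and $\omega_j(p)=0$, some $v_j\in V_j$ satisfies $s^j_{\xi,v_j(\xi)}=0$ for all $\xi$. Taking $\gamma'=v_j(\xi)$ in (3.9) and using (3.7), we obtain by induction
$$z^n=\sum_{v\in V_0}\theta_v\,\phi(v+v_1+\dots+v_n).$$
The claim follows from (3.8).

*Step 2: each $u\in V'$ is represented in $Z$.* Write $u=v_0+\dots+v_n$ with $v_j\in V_j$. Define $p_u$ by letting $\theta$ be the unit vector indexed by $v_0$ and setting
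$$z^j:=\phi(v_0+\dots+v_j),\qquad s^j:=\mathbf 1-\phi(v_j).$$
If $\gamma'=v_j(\xi)$, both sides of the second inequality in (3.9) vanish. Otherwise its right-hand side is $1$ and its left-hand side is at most $1$. Also $\langle\phi(v_j),s^j\rangle=0$. Thus $p_u\in Z$ and $\Psi_t(p_u)=L_t(u)$.

*Step 3: there is $\alpha>0$ with $-\alpha\Psi_t\in Q$ for all $t$.* Choose finitely many generators for each cone on which $w$ is linear. At each generator, either $w>0$, or $w=0$ and $\Psi_t\ge0$ by Step 1. There are finitely many tests, so some $\alpha'>0$ gives $w+\alpha'\Psi_t\ge0$ at all generators, for all $t$. This inequality extends to $\Omega$, so $-\alpha'\Psi_t\in W(w)$. Take $\alpha:=\varepsilon\alpha'$.

*Step 4: counting.* Let $Q$ have a formula (2.1) of size $R$. Since $0\in Q$ and $w(p_u)=0$, the maximum of $\langle p^*,p_u\rangle$ over $Q$ is $0$. Linear programming duality yields $c^u\in\mathbb R^R_+$ such that
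$$-\langle p^*,p_u\rangle=\langle c^u,\lambda\rangle$$
for every solution $(p^*,\lambda,\zeta)$ of the system in (2.1). Let $\lambda^t\ge0$ be a multiplier vector for $p^*=-\alpha\Psi_t$. Then
$$\alpha L_t(u)=\sum_{i=1}^Rc^u_i\lambda^t_i\quad\text{for all }u\in V'\text{ and all }t.\tag{3.12}$$
Put $U_i:=\{u\in V'\mid c^u_i>0\}$. If $L_t(u)>0$, there is $i$ with $u\in U_i$ and $\lambda^t_i>0$. By (3.12), $L_t$ is then positive on all of $U_i$. Since $\Pr_u[L_t(u)>0]=1$, Proposition 3.1 gives
$$\ell_0\ell^n=|V'|\le\sum_{i=1}^R\sum_{u\in U_i}\Pr\nolimits_u[L_t>0\text{ on }U_i]\le R.\qquad∎$$

## 4. Multiplier Formulae for $\mathcal F$ in Special Classes of Problems

### 4.1. Concave piecewise affine objectives

We first give an upper bound that needs no qualification condition.

**Proposition 4.1.** *Let $f^1,\dots,f^T:P\times X\to Y$ be affine. Suppose that at each $(p,x)$ one has $f^\tau(p,x)\in f(p,x)+K$ for all $\tau$, and $f^\tau(p,x)=f(p,x)$ for some $\tau$. Then for $(\bar p,\bar y)\in\operatorname{gph}\mathcal F$ and $y^*\in K^*$, the set $\widehat D^*\mathcal F(\bar p,\bar y)(y^*)$ is an intersection of at most $T$ multiplier sets.*

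*Proof.* Put $H^\tau(p):=f^\tau(p,C(p))$ and $H(p):=\bigcup_\tau H^\tau(p)$. Since $F(p)\subset H(p)\subset F(p)+K$ and $K$ is pointed, $\operatorname{Min}H(p)=\mathcal F(p)$.

Apply (P2) to $\Phi(p,y):=H(p)\cap(y-K)$, noting that $\Phi(\bar p,\bar y)=\{\bar y\}$. For $(p,y)\in\operatorname{gph}H$ near $(\bar p,\bar y)$, the set $\Phi(p,y)$ is nonempty and compact. Let $z$ minimize a fixed $\eta\in K^*_{up}$ over it. Then
$$z\in\mathcal F(p),\qquad\langle y^*,z\rangle\le\langle y^*,y\rangle,\qquad\|z-\bar y\|\le\beta\|(p,y)-(\bar p,\bar y)\|.$$
Hence, for $p^*\in\widehat D^*\mathcal F(\bar p,\bar y)(y^*)$,
$$\langle p^*,p-\bar p\rangle-\langle y^*,y-\bar y\rangle\le\langle p^*,p-\bar p\rangle-\langle y^*,z-\bar y\rangle\le o\big(\|(p,y)-(\bar p,\bar y)\|\big).$$
Thus $p^*\in\widehat D^*H(\bar p,\bar y)(y^*)$. The opposite inclusion follows from $\operatorname{gph}\mathcal F\subset\operatorname{gph}H$.

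Each $\operatorname{gph}H^\tau$ is a convex polyhedron. So $\widehat D^*H(\bar p,\bar y)(y^*)$ is the intersection of the sets $\widehat D^*H^\tau(\bar p,\bar y)(y^*)$ over those $\tau$ for which $\bar y=f^\tau(\bar p,x^\tau)$ with some $x^\tau\in C(\bar p)$. By (2.2), each of these equals $M(\nabla\langle y^*,f^\tau\rangle,\emptyset,I(\bar p,x^\tau))$. ∎

In particular, $m$ multipliers suffice when $f$ is affine and $y^*\in K^*$. Our first main result concerns nonsmooth objectives.

**Theorem 4.2.** *Let $K=\mathbb R^q_+$, $q\ge1$ and $\ell\ge2$. Consider problems* (1.1) *with $m$ affine constraints in which every component of $f$ is a minimum of $\ell$ affine functions.*

(i) *For all $(\bar p,\bar y)\in\operatorname{gph}\mathcal F$ and $y^*\in K^*$, one has $\operatorname{xc}(\widehat D^*\mathcal F(\bar p,\bar y)(y^*))\le m\ell^q$. Under* (LI) *the bound improves to $m$.*

(ii) *There are absolute constants $c_0,m_0$ with the following property. If $m\ge m_0$ and $q\log_2\ell\le m^{1/20}$, there is such a problem with $X=\mathbb R$ and $\dim P\le m$ that has the domination property and satisfies* (S), *hence* (MF), *at the origin. Its efficient point multifunction is single-valued and Lipschitz. For every $y^*\in K^*_{up}$, inclusion* (1.3) *is an equality at the origin, and*
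$$\operatorname{xc}\big(\widehat D^*\mathcal F(0,0)(y^*)\big)\ge(1-c_0m^{-1/20})\,m\ell^q.$$

*Proof.* (i) Choose one affine piece for each component. This gives $\ell^q$ maps $f^\tau$ as in Proposition 4.1, and Lemma 2.2 applies.

(ii) Use Section 3 with
$$n:=q,\qquad r:=\lceil\log_2m\rceil+q\lceil\log_2\ell\rceil,\qquad\ell_0:=m-1-2qk^9.$$
For large $m$ we have $r\le3m^{1/20}$. By (3.10), $\ell_0\ge(1-c_0m^{-1/20})m\ge1$ for suitable absolute $c_0,m_0$. Condition (3.1) holds because $\ell_0\le m$.

Put $\rho:=k^3+1$ and consider the objectives and the $m'+1=m$ constraints
$$f_j(p,x):=x+\omega_j(p)\quad(1\le j\le q),\qquad x\ge0,\qquad x\ge\rho h_i(p)\quad(1\le i\le m').$$
Then $C(p)=[\rho\nu(p),\infty)$, and $x=1$ verifies (S). The domination property holds, and
$$\mathcal F(p)=\{(w_1(p),\dots,w_q(p))\},\qquad w_j:=\rho\nu+\omega_j.$$
By (3.11), $w_j\ge\nu\ge0$. For $y^*\in K^*_{up}$, the piecewise linear function $w:=\sum_jy_j^*w_j$ is therefore nonnegative and has zero set $Z$. Since $\operatorname{gph}\mathcal F$ is a cone, $\widehat D^*\mathcal F(0,0)(y^*)=W(w)$. Theorem 3.2 gives the lower bound $\ell_0\ell^q$.

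Finally, $\langle y^*,f\rangle$ is the pointwise minimum of its upper subgradients at the origin. By (2.2), the right-hand side of (1.3) thus consists of the $p^*$ with $\langle p^*,p\rangle\le\langle y^*,f(p,x)\rangle$ on $\operatorname{gph}C$. This set is again $W(w)$. ∎

**Remark 4.3.** Some restriction on $q\log_2\ell$ is necessary in (ii). The right-hand side of (1.3) is a linear section of an intersection of translates of the cone generated by the active gradients. That cone has at most $2^m$ facets, so the argument of Lemma 2.2 always gives a formula of size at most $2^m$. Hence the exponent $1/20$ in the hypothesis cannot be replaced by $1$. We have not optimized this exponent or the constants, which are very large.

### 4.2. Affine objectives and arbitrary weights

Let $f$ be affine and $\dim X=d\ge1$. Fix $\bar x\in C(\bar p)$ with $\bar y=f(\bar p,\bar x)\in\mathcal F(\bar p)$, and put $\bar I:=I(\bar p,\bar x)$. Let $\Delta_I$ be the convex cone generated by $\{\nabla_xg_i\mid i\in I\}$, with $\Delta_\emptyset=\{0\}$. Define
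$$E:=\{\nabla_xf^*\eta\mid\eta\in K^*_{up}\}\cap(-\Delta_{\bar I}),\qquad\mathcal I:=\{I\subset\bar I\mid|I|\le d,\ (-E)\cap\Delta_I\ne\emptyset\}.$$
Both sets are nonempty by (P3), linear programming duality and Carathéodory's theorem.

**Proposition 4.4.** *Let $y^*\in Y^*$ be arbitrary, and put $b:=\nabla\langle y^*,f\rangle$ and $W:=\widehat D^*\mathcal F(\bar p,\bar y)(y^*)$.*

(i) *One has $W=\bigcap_{I\in\mathcal I}M(b,I,\bar I)$. Hence $\operatorname{xc}(W)\le m\sum_{i=0}^d\binom mi$.*

(ii) *Under* (S), *$\operatorname{xc}(W)\le m\sum_{i=0}^{d-1}\binom mi$.*

(iii) *Under* (LI), *$W=M(b,I_0,\bar I)$ with $I_0:=\bigcap_{I\in\mathcal I}I$. Hence $\operatorname{xc}(W)\le m$.*

*Proof.* Translate so that $(\bar p,\bar x,\bar y)=0$, and let
$$\Sigma:=\{(p,x)\in\operatorname{gph}C\mid f(p,x)\in\mathcal F(p)\}.$$
By (P1), every $(p,y)\in\operatorname{gph}\mathcal F$ has a representation $y=f(p,x)$ with $(p,x)\in\Sigma$ and $\|x\|\le\beta\|(p,y)\|$, where $\beta$ is constant. As $f$ is linear, it follows that $p^*\in W$ if and only if $(p^*,0)-b\in\widehat N(0;\Sigma)$.

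By (P3) and linear programming duality, a feasible pair $(p,x)$ lies in $\Sigma$ exactly when $-\nabla_xf^*\eta\in\Delta_{I(p,x)}$ for some $\eta\in K^*_{up}$. Deleting the constraints outside $\bar I$ therefore changes neither $\Sigma$ near the origin nor $W$. It also preserves (S) and (LI). After this deletion all data are linear and $\Sigma$ is a cone, so
$$W=\{p^*\mid\langle p^*,p\rangle\le\langle y^*,f(p,x)\rangle\ \ \forall(p,x)\in\Sigma\}.\tag{4.1}$$

Carathéodory's theorem gives $\Sigma=\bigcup_{I\in\mathcal I}G_I$. Together with (2.2) and Lemma 2.2, this proves (i). Under (LI), $p^*$ determines its multiplier vector uniquely. The systems in (i) then require precisely that $\lambda_i\ge0$ for $i\in\bar I\setminus I_0$, which proves (iii).

For (ii), put $c:=\nabla_xf^*y^*$. Each $e\in E$ is bounded below on every nonempty $C(p)$, because $-e\in\Delta_{\bar I}$. It thus attains its minimum there, and each minimizer $x$ satisfies $(p,x)\in\Sigma$.

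*Case 1: $c\in\Delta_{\bar I}$.* Write $c=\sum_i\alpha_i\nabla_xg_i$ with $\alpha_i\ge0$. The linear form $\langle y^*,f\rangle-\sum_i\alpha_ig_i$ does not depend on $x$, so it equals $\langle p_0^*,p\rangle$ for some $p_0^*$. It majorizes $\langle y^*,f\rangle$ on $\operatorname{gph}C$. By (S) and linearity, every $C(p)$ is nonempty, so every $p$ occurs in (4.1). Each $p^*\in W$ therefore satisfies $\langle p^*,p\rangle\le\langle p_0^*,p\rangle$ for all $p$. Hence $W\subset\{p_0^*\}$ and $\operatorname{xc}(W)=0$.

*Case 2: $c\notin\Delta_{\bar I}$.* We tilt the scalarized objective, as in parametric linear programming [7]. Let $\mathcal J$ consist of the sets $J\subset\bar I$ with $|J|\le d-1$ such that $-e+\sigma c\in\Delta_J$ for some $e\in E$ and $\sigma\ge0$. It suffices to prove
$$W=\bigcap_{J\in\mathcal J}M(b,J,\bar I).\tag{4.2}$$

Let $(p,x)\in\Sigma$, and choose $e\in E$ with $-e\in\Delta_{I(p,x)}$. This cone is closed and does not contain $c$, so there is a largest $\sigma\ge0$ for which it contains $-e+\sigma c$. Write that vector as a positive combination of linearly independent vectors $\nabla_xg_i$, $i\in J\subset I(p,x)$. If $|J|=d$, the vector is interior to $\Delta_J$, contradicting the maximality of $\sigma$. Thus $J\in\mathcal J$ and $(p,x)\in G_J$. By (2.2) and (4.1), the inclusion $\supset$ in (4.2) follows.

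Conversely, let $p^*\in W$, let $J\in\mathcal J$ with corresponding $e$ and $\sigma$, and let $(p,x')\in G_J$. Then $x'$ minimizes $e-\sigma c$ on $C(p)$. Choose a minimizer $x$ of $e$ on $C(p)$, taking $x=x'$ if $\sigma=0$. If $\sigma>0$, then
$$\sigma\langle c,x'-x\rangle\ge\langle e,x'-x\rangle\ge0.$$
In both cases $\langle c,x\rangle\le\langle c,x'\rangle$. Since $(p,x)\in\Sigma$, we get
$$\langle p^*,p\rangle\le\langle y^*,f(p,x)\rangle\le\langle y^*,f(p,x')\rangle.$$
Hence $p^*\in M(b,J,\bar I)$ by (2.2). ∎

Part (iii) says that, for affine data under (LI), the multiplier formula extends to all weights once the sign conditions indexed by $I_0$ are dropped. Our second main result shows that both exponents in (i) and (ii) are attained at every weight outside $K^*$.

**Theorem 4.5.** *There is an absolute constant $m_1$ with the following property. Let $K\subset Y$ be a pointed polyhedral convex cone and $y^*\notin K^*$. Suppose that $d\ge1$, $m\ge m_1$ and $d\log_2m\le m^{1/20}$. Among problems* (1.1) *with linear data, $\dim X=d$, $\dim P\le m$, at most $m$ constraints, the domination property and $0\in\mathcal F(0)$, the following exist.*

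(i) *A problem satisfying* (MF) *at the origin for which*
$$\operatorname{xc}\big(\widehat D^*\mathcal F(0,0)(y^*)\big)\ge\Big(\frac m{2d+2}\Big)^{d+1}.$$

(ii) *If $\dim Y\ge2$, a problem satisfying* (S) *at the origin for which*
$$\operatorname{xc}\big(\widehat D^*\mathcal F(0,0)(y^*)\big)\ge\Big(\frac m{2d}\Big)^d.$$

*Proof.* Put $n:=d$ in (i) and $n:=d-1$ in (ii). Use Section 3 with
$$\ell_0=\ell:=\lceil m/(2n+2)\rceil,\qquad r:=(n+1)\lceil\log_2m\rceil\le4m^{1/20}.$$
By (3.10), the number of constraints in each problem below is at most
$$m'+n\ell+1\le m/2+n+2+2^{37}r^{19},$$
which is at most $m$ for $m\ge m_1$. Choose $\kappa\in K$ with $\langle y^*,\kappa\rangle=-1$. Both problems contain the $n\ell$ constraints
$$x_j\ge-\langle\phi(v),s^j\rangle\qquad(v\in V_j,\ 1\le j\le n),\tag{4.3}$$
which say that $x_j\ge-\omega_j(p)$.

(i) Add the constraints $h_i(p)\le0$, $1\le i\le m'$, and put $f(p,x):=(x_1+\dots+x_d)\kappa$. A point with $h_i(p)<0$ for all $i$ and with large $x_j$ verifies (MF). For $p\in\Omega_0$,
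$$\mathcal F(p)=\{-w(p)\kappa\},\qquad F(p)=\mathcal F(p)+\mathbb R_+\kappa,\qquad w:=\omega_1+\dots+\omega_d.$$
For other $p$, both sets are empty. Thus the domination property holds, and $\widehat D^*\mathcal F(0,0)(y^*)=W(w)$ with $\Omega=\Omega_0$. By (3.11), $w$ is nonnegative on $\Omega_0$ with zero set $Z$. Theorem 3.2 gives the lower bound $\ell^{d+1}$.

(ii) Since $K^*_{up}$ is open and $\dim Y\ge2$, there is $\eta\in K^*_{up}$ linearly independent of $y^*$. Choose $\kappa_0\in Y$ with $\langle\eta,\kappa_0\rangle=\langle y^*,\kappa_0\rangle=1$, and put $\rho:=nk^3+1$. Use the $d$ variables $x_0,\dots,x_n$, the constraints (4.3), and
$$x_0\ge0,\qquad x_0\ge\rho h_i(p)\quad(1\le i\le m'),\qquad f(p,x):=x_0\kappa_0+(x_1+\dots+x_n)\kappa.$$
The point $x=(1,\dots,1)$ verifies (S). The functional $\eta$ is positive at $\kappa_0$ and $\kappa$, so it has compact sublevel sets on each $F(p)$. Minimizing it over $F(p)\cap(y-K)$, for $y\in F(p)$, gives the domination property.

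The point $x(p):=(\rho\nu(p),-\omega_1(p),\dots,-\omega_n(p))$ minimizes $\langle\eta,f(p,\cdot)\rangle$ on $C(p)$, so its image is efficient. Any feasible $x$ with efficient image has $x_j=-\omega_j(p)$ for $j\ge1$, since otherwise $x_j$ could be decreased. Therefore
$$\min_{y\in\mathcal F(p)}\langle y^*,y\rangle=w(p):=\rho\nu(p)+\sum_{j=1}^n\omega_j(p).$$
As $\operatorname{gph}\mathcal F$ is a cone, $\widehat D^*\mathcal F(0,0)(y^*)=W(w)$ with $\Omega=P$. By (3.11), $w\ge\nu\ge0$ and the zero set of $w$ is $Z$. Theorem 3.2 gives the lower bound $\ell^d$. ∎

For fixed $d$, Proposition 4.4 and Theorem 4.5 prove the table in the Introduction. Taking $d=\lfloor m^{1/20}/\log_2m\rfloor$ gives the lower bound $2^{\Omega(m^{1/20})}$. Thus, outside $K^*$, there is no general multiplier formula of polynomial size, even for two linear objectives under the Slater condition.

The assumption $\dim Y\ge2$ in (ii) is essential. If $\dim Y=1$ and $y^*\notin K^*$, then $c$ is a positive multiple of $-e$ for any $e\in E$. Under (S), Case 1 in the proof of Proposition 4.4 applies, and the coderivative has at most one point.

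### 4.3. Nonlinear constraints

Our last example shows that the upper bounds for weights outside $K^*_{up}$ do not extend to convex polynomial constraints.

**Example 4.6.** Let $P=\mathbb R^3$, $X=Y=\mathbb R^2$, $K=\mathbb R^2_+$ and $f(p,x)=x$, with constraints
$$x_1^4+p_3^2\le x_2,\qquad p_1^2+p_2^2\le x_2,\qquad p_3\ge0.$$
Condition (MF) holds at the origin. The domination property holds because the sets $F(p)\cap(y-K)$ are compact. One has
$$\operatorname{gph}\mathcal F=\{(p,y)\mid p_3\ge0,\ y_1\le0,\ p_1^2+p_2^2\le y_2=y_1^4+p_3^2\}.$$
The contingent cone to this set at the origin is
$$\Big\{(p,y)\ \Big|\ \sqrt{p_1^2+p_2^2}\le p_3,\ y_1\le0,\ y_2=0\Big\}.$$
Indeed, one inclusion follows by rescaling the defining relations. The other follows from the curves $t\mapsto(tp,\,ty_1,\,t^4y_1^4+t^2p_3^2)$. The Fréchet normal cone is the polar of the contingent cone. Hence, both for $y^*=(0,1)\in K^*\setminus K^*_{up}$ and for $y^*=(-1,0)\notin K^*$,
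$$\widehat D^*\mathcal F(0,0)(y^*)=\Big\{p^*\ \Big|\ \sqrt{(p_1^*)^2+(p_2^*)^2}\le-p_3^*\Big\}.$$
This cone is not polyhedral, so it has no formula (2.1) of any finite size.
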